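\documentclass{amsart}
\usepackage{amssymb}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\X}{\mathcal{X}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\ST}{\mathcal{S}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\lo}{\underline{m}}
\newcommand{\hi}{\overline{m}}

\begin{document}
\title[Strategy-proofness without distributivity]{Strategy-proofness and single peakedness in lattices that need not be distributive}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study voting rules, that is, rules that aggregate top outcomes, on an arbitrary bounded lattice with Glivenko's betweenness relation. Such a rule is strategy-proof on the locally strictly unimodal domain if and only if it is an iterated median whose phantom votes satisfy three explicit families of distributive inequalities. These inequalities always hold in a distributive lattice, where the characterization of Savaglio and Vannucci is recovered. The unimodal domain has the same strategy-proof rules precisely when the lattice is modular. On the partitions of a set with at least three elements, and on the subspaces of a vector space of dimension at least two, the sovereign strategy-proof rules for either domain are the meet and join oligarchies.
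\end{abstract}
\maketitle

\section{Introduction}

A committee that must select one outcome can ask each member for a proposal and then apply a fixed voting rule. The proposals can be trusted if the rule is \emph{strategy-proof}, so that no member ever gains by proposing something other than her best outcome. Moulin (1980) showed that on a bounded chain with single peaked preferences such rules are built from the proposals and from fixed \emph{phantom votes}, one for each coalition. Savaglio and Vannucci (2014, Theorem 1) extended this to all bounded \emph{distributive} lattices. They considered two kinds of single peakedness, unimodality and locally strict unimodality, and proved that under either one the strategy-proof rules are the iterated medians of proposals and phantom votes. Equivalently, they are the lattice polynomials in disjunctive form, called generalized weak committee rules.

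Many lattices of interest, including those of partitions and of subspaces, are not distributive. Later versions of the theorem (Savaglio and Vannucci (2019, 2022)) do not cover them. Neither does the theory of voting by issues of Nehring and Puppe (2007), as long as single peakedness refers to the betweenness of the lattice (see Section 5). Two questions arise:

$(i)$ \emph{which voting rules are strategy-proof when distributivity is dropped?}

$(ii)$ \emph{when do the two kinds of single peakedness still lead to the same rules?}

The main obstacle is that medians no longer preserve strategy-proofness. An iterated median can be manipulable, and its value can depend on the order in which the voters are processed. The phantom votes must therefore be constrained. We find the exact constraints.

\begin{itemize}
\item On \emph{every} bounded lattice, finite or infinite, the voting rules that are strategy-proof on the locally strictly unimodal domain are the iterated medians of \emph{admissible} phantom systems (Theorem 1). Whatever the number of voters, each admissibility condition refers to two coalitions and at most three variable outcomes. Sovereignty and anonymity are not assumed. A local version holds on unbounded lattices (Corollary 1).

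\item The unimodal and the locally strictly unimodal domains of a bounded lattice have the same strategy-proof voting rules if and only if the lattice is \emph{modular} (Theorem 2).

\item On a class of bounded lattices that includes the modular and the relatively complemented ones, a \emph{sovereign} voting rule is strategy-proof on either domain if and only if it has both a disjunctive and a conjunctive form (Theorem 3). Outside that class the disjunctive form can be lost.
\end{itemize}

Section 2 discusses betweenness and gives examples. Section 3 sets out the model and the results, and Section 4 illustrates them on a lattice with seven elements. Section 5 reviews related work. The proofs are in Appendix 1, and Appendix 2 records the standard tools they use.

\section{Which betweenness, and why non-distributive lattices?}

Let $H(x,y)=\{z:x\wedge y\le z\le x\vee y\}$. Savaglio and Vannucci place $z$ between $x$ and $y$ when $z\in H(x,y)$. Every non-distributive lattice has elements $x$ and $y\ne z$ with $H(x,y)=H(x,z)$. A strictly single peaked voter with top $x$ would then have to prefer each of $y,z$ to the other. We therefore use the classical lattice betweenness of Glivenko (1936) and Pitcher and Smiley (1942):
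\[
B(x,z,y)\quad\text{if and only if}\quad (x\wedge z)\vee(z\wedge y)=z=(x\vee z)\wedge(z\vee y).
\]
In a distributive lattice this says exactly that $z\in H(x,y)$, and in a metric lattice it is metric betweenness. The unimodal domain is the same under either definition in every lattice (Claim 1).\medskip

\textbf{Example 1: Agreeing on a classification.} Experts propose partitions of a set of objects, ordered by refinement. This lattice is relatively complemented. It is not distributive with three or more objects, and not modular with four or more.\medskip

\textbf{Example 2: Agreeing on a linear model.} Each member proposes a subspace, such as the span of some factors or asset payoffs. Meet is intersection and join is sum. This lattice is modular, and it is not distributive in dimension two or more.\medskip

\textbf{Example 3: Projects with alternative prerequisites.} If an item can be adopted only together with at least one of several others, the feasible sets are closed under union but not under intersection. They form a lattice that need not be modular (see Section 4).

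\section{Model and results}

Let $N=\{1,\dots,n\}$, $n\ge1$, be the set of voters. Except in Corollary 1, $\X=(X,\le)$ is a lattice with bottom $\bot$ and top $\top$. For $l\le h$ put $[l,h]=\{z:l\le z\le h\}$. We write $S+i$ for $S\cup\{i\}$ and $N-i$ for $N\setminus\{i\}$.

\begin{definition}
A total preorder $\succcurlyeq$ on $X$ with a unique maximum $t$ is
\begin{itemize}
\item \textbf{unimodal} if $B(x,z,y)$ implies $z\succcurlyeq x$ or $z\succcurlyeq y$;
\item \textbf{locally strictly unimodal} if $B(t,z,y)$ and $z\ne y$ imply $z\succ y$;
\item \textbf{locally unimodal} if $B(t,z,y)$ implies $z\succcurlyeq y$.
\end{itemize}
The three domains are denoted $\UU$, $\ST$ and $\LL$. Clearly $\UU\cup\ST\subseteq\LL$.
\end{definition}

Write $z\sqsubset_t y$ if $H(t,z)\subsetneq H(t,y)$. This is a strict partial order with least element $t$.

\begin{claim}
$(i)$ $B(x,z,y)$ implies $z\in H(x,y)$, and also $z\sqsubset_x y$ if $z\neq y$.

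$(ii)$ A total preorder with a unique maximum is unimodal if and only if $z\in H(x,y)$ always implies $z\succcurlyeq x$ or $z\succcurlyeq y$.

$(iii)$ Every linear order in which $z\sqsubset_t y$ implies $z\succ y$ belongs to $\ST$ and has top $t$.
\end{claim}

A \textbf{voting rule} is a map $f:X^N\to X$. It is \textbf{sovereign} if it is onto. A \textbf{section} of $f$ is a map $g(t)=f(t,x_{N-i})$ obtained by fixing all votes but one. Its \textbf{ends} are $g(\bot)$ and $g(\top)$. A \textbf{coalition section} is defined in the same way, except that all members of some coalition vote $t$.

\begin{definition}
A voting rule is \textbf{strategy-proof} on $\mathcal D^N$ if $g(t)\succcurlyeq g(s)$ for every section $g$, all $s,t\in X$ and every $\succcurlyeq\,\in\mathcal D$ with top $t$. It is \textbf{$B$-monotonic} if $B(t,g(t),g(s))$ for every section $g$ and all $s,t\in X$.
\end{definition}

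A lattice has a lower and an upper median,
\[
\mu(x,y,z)=(x\wedge y)\vee(y\wedge z)\vee(x\wedge z)\ \le\ \mu^*(x,y,z)=(x\vee y)\wedge(y\vee z)\wedge(x\vee z).
\]
If $l\le h$, then $\mu(l,t,h)=l\vee(t\wedge h)$ and $\mu^*(l,t,h)=(l\vee t)\wedge h$.

\begin{definition}
A \textbf{phantom system} is a family $a=(a_S)_{S\subseteq N}$ in $X$ such that $a_S\le a_T$ whenever $S\subseteq T$. Its \textbf{iterated median} is the rule $\mu_a(x_N)=m_n(\varnothing)$, where $m_0(S)=a_S$ and
\[
m_k(S)=\mu\big(m_{k-1}(S),\,x_k,\,m_{k-1}(S+k)\big)\qquad\text{for }S\subseteq\{k+1,\dots,n\}.
\]
\end{definition}

This is the computation performed by the median tree automaton of Savaglio and Vannucci. The \textbf{phantoms of a rule} $f$ are the values $f(\top_S,\bot_{N\setminus S})$. The phantoms of $\mu_a$ are the $a_S$.

\begin{definition}
A phantom system is \textbf{admissible} if, for all $S,T\subseteq N$ and $x,y,z\in X$,
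\begin{align}
x\wedge(a_S\vee y)&\le a_S\vee(x\wedge y)&&\text{whenever }x\in[a_T,a_{S\cup T}],\tag{M}\\
a_S\wedge(x\vee y)&\le x\vee(a_S\wedge y)&&\text{whenever }x\in[a_{S\cap T},a_T],\tag{M$^*$}\\
a_{N\setminus T}\wedge x\wedge(y\vee z)&\le a_T\vee(x\wedge y)\vee z&&\text{whenever }y\in[a_S,a_{S\cup T}].\tag{D}
\end{align}
\end{definition}

All three conditions follow from the distributive law. Condition (D) concerns the outcomes $y$ among which $T$ can choose when the other voters cast extreme votes. It asks for distributivity at those outcomes, and it is the more demanding the less $T$ can impose alone (small $a_T$) or block alone (large $a_{N\setminus T}$).

The characterization rests on four lemmas. The first two describe what a single voter or a united coalition can do.

\begin{lemma}
$(a)$ A voting rule is strategy-proof on $\UU^N$ if and only if every section $g$, with ends $l$ and $h$, satisfies
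\begin{equation}\label{sand}
l\vee(t\wedge h)\ \le\ g(t)\ \le\ (l\vee t)\wedge h\qquad\text{for all }t\in X.
\end{equation}
$(b)$ The following are equivalent: $B$-monotonicity; strategy-proofness on $\LL^N$; strategy-proofness on $\ST^N$; equality throughout \eqref{sand} for every section.
\end{lemma}

\begin{lemma}
If all sections of a voting rule satisfy \eqref{sand}, so do all its coalition sections. The same holds for \eqref{sand} with equality throughout.
\end{lemma}

The next two show that admissibility is necessary and sufficient. Lemma 4 is the main step.

\begin{lemma}
The phantoms of a $B$-monotonic voting rule form an admissible system.
\end{lemma}

\begin{lemma}
The iterated median of an admissible system is unchanged if the voters are processed in another order, or $\mu$ is replaced throughout by $\mu^*$, or both.
\end{lemma}

\begin{theorem}
Let $\X$ be any bounded lattice and $f:X^N\to X$ a voting rule. The following are equivalent:

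$(i)$ $f$ is $B$-monotonic;

$(ii)$ $f$ is strategy-proof on $\ST^N$;

$(iii)$ $f$ is strategy-proof on $\LL^N$;

$(iv)$ $f=\mu_a$ for an admissible phantom system $a$.

\noindent The system $a$ is unique, and these rules are also strategy-proof on $\UU^N$.
\end{theorem}

\begin{remark}
For finite $X$, admissibility can be tested with $O(4^n|X|^3)$ lattice operations. This is polynomial in $|X|$ and in the number of phantom votes, whereas the rule has $|X|^n$ profiles.
\end{remark}

Bounds are needed only to have a single phantom system for the whole lattice.

\begin{corollary}
Let $\X$ be any lattice, possibly unbounded, and let $c$ be a value of the voting rule $f$. Then $f$ is strategy-proof on $\ST^N$ if and only if, whenever $l\le c\le h$, its restriction to $[l,h]^N$ is the iterated median of an admissible system of the lattice $[l,h]$.
\end{corollary}

Distributivity, on the other hand, is exactly what is needed to overrule a lone dissenter.

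\begin{corollary}
Let $n\ge3$. A bounded lattice admits a voting rule that is strategy-proof on $\ST^N$ and selects any outcome receiving at least $n-1$ votes if and only if it is distributive.
\end{corollary}

We now turn to the second question.

\begin{theorem}
The domains $\UU^N$ and $\ST^N$ of a bounded lattice have the same strategy-proof voting rules if and only if the lattice is modular. In that case these rules are the iterated medians of the phantom systems satisfying \textup{(D)}.
\end{theorem}

For sovereign rules the two domains agree more widely. Call $e\in X$ \textbf{separating} if $x\wedge(e\vee z)\le(x\wedge e)\vee z$ for all $x,z$. Call it \textbf{neutral} if
\[
x\wedge(e\vee z)=(x\wedge e)\vee(x\wedge z)\quad\text{and}\quad x\vee(e\wedge z)=(x\vee e)\wedge(x\vee z)
\]
for all $x,z$ (see Gr\"atzer (2011)). Neutral elements are separating, and $\bot,\top$ are neutral.

\begin{claim}
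Every separating element is neutral if $\X$ is modular, or relatively complemented, or both atomistic and coatomistic.
\end{claim}

The disjunctive and conjunctive forms of a phantom system are
\[
p_a(x_N)=\bigvee_{S\subseteq N}\Big(a_S\wedge\bigwedge_{i\in S}x_i\Big),\qquad q_a(x_N)=\bigwedge_{S\subseteq N}\Big(a_S\vee\bigvee_{i\notin S}x_i\Big).
\]

\begin{theorem}
Let $\X$ be a bounded lattice whose separating elements are neutral, and $f$ a sovereign voting rule. The following are equivalent:

$(i)$ $f$ is strategy-proof on $\UU^N$;

$(ii)$ $f$ is strategy-proof on $\ST^N$;

$(iii)$ $f=p_a=q_a$ for some phantom system $a$;

$(iv)$ $f=p_a$ for some phantom system $a$ of neutral elements that satisfies \textup{(D)}.
\end{theorem}

An \textbf{oligarchy} is a rule $\bigwedge_{i\in T}x_i$ or $\bigvee_{i\in T}x_i$ with $\varnothing\ne T\subseteq N$.

\begin{corollary}
The following hold on each of $\UU^N$ and $\ST^N$.

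$(i)$ If $|X|>2$ and only $\bot,\top$ are separating, the sovereign strategy-proof voting rules are exactly the oligarchies. This applies to the partitions of a set with at least three elements and to the subspaces of a vector space of dimension at least two.

$(ii)$ The nonconstant strategy-proof voting rules on the subspaces of a vector space are exactly the following. Fix subspaces $l\subsetneq h$ and replace each vote $x_i$ by $\hat x_i=l+(x_i\cap h)$. Then apply an oligarchy or, if $\dim h/l=1$, any nonconstant isotone map $\{l,h\}^N\to\{l,h\}$.
\end{corollary}

\section{A simple example: two projects and an add-on}

Two voters decide on projects $b$ and $c$ and on an add-on $e$, which requires at least one project. The outcomes are
\[
\varnothing,\quad b,\quad c,\quad bc,\quad be,\quad ce,\quad bce,
\]
ordered by inclusion. Joins are unions. Meets are intersections, except that $be\wedge ce=\varnothing$.

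Let voter 1 decide on $b$ and voter 2 on $c$. Adopt $e$ if both ask for it and some project is adopted. This rule $f$ has phantoms $a_\varnothing=\varnothing$, $a_{\{1\}}=b$, $a_{\{2\}}=c$ and $a_N=bce$. When voter 1 votes $s$, the section of voter 2 has ends $s\wedge b$ and $s\vee c$. Checking item by item shows that both bounds in \eqref{sand} equal $f(s,t)$. The same holds for voter 1 by symmetry. Hence $f$ is strategy-proof on all three domains, $a$ is admissible, and $f=\mu_a$. However,
\[
f(be,ce)=bce,\qquad p_a(be,ce)=b\vee c\vee(be\wedge ce)=bc.
\]
Any representation $f=\bigvee_S(y_S\wedge\bigwedge_{i\in S}x_i)$ would have $y_S\le a_S$, and hence $f\le p_a$. So $f$ is sovereign and strategy-proof but is not a generalized weak committee rule. Of the two representations available in the distributive case, only the iterated median extends to all bounded lattices.

Now lower $a_{\{2\}}$ to $\varnothing$. Condition (M) fails for $S=\{1\}$, $T=\{2\}$, $x=be$ and $y=ce$: its left side is $be$ and its right side is $b$. No rule with these phantoms is strategy-proof on $\ST^N$.

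\section{Related literature and concluding remarks}

The closest result is Theorem 1 of Savaglio and Vannucci (2014). In a distributive lattice every phantom system is admissible and $\mu_a=p_a$, so Theorems 1 and 2 above contain it. The passage from strategy-proofness to betweenness monotonicity and then to a voter-by-voter median expansion is theirs and goes back to Danilov (1994); Lemma 1 adapts it. The contribution here is the admissibility criterion, its necessity and sufficiency, and its consequences.

Savaglio and Vannucci (2019) treat rich locally unimodal domains on bounded distributive lattices, and Savaglio and Vannucci (2022) treat finite median semilattices. Yu (2026) studies the aggregation of real intervals, which form a distributive lattice under the order of their endpoints. Bonifacio and Mass\'o (2020) allow non-distributive semilattices, but they study anonymous rules under a different notion of single peakedness.

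Nehring and Puppe (2007) characterize sovereign strategy-proof social choice functions on finite property spaces. They derive dependence on tops alone, which is assumed here. In a property space any two outcomes are separated by two complementary convex sets. For the relation $B$ on a bounded lattice, such sets are a prime ideal and a prime filter, and these separate all outcomes only if the lattice is distributive. Our proofs replace issues by the maximal filter--ideal pairs of Urquhart (1978), which need not cover $X$. The idea of attaching a family of winning coalitions to each issue is familiar from Monjardet (1990) and from Nehring and Puppe.

Oligarchies are well known in the axiomatic aggregation of partitions and of other lattices; see Chambers and Miller (2011) and Leclerc and Monjardet (2013). Mishra and Roy (2012) obtain meet rules for partitions from strategy-proofness on a different domain, defined by pairs of objects. On the algebraic side, Marichal (2009) and Couceiro and Marichal (2009) characterize polynomial functions on distributive lattices by median decomposition and related properties. The latter paper notes that such characterizations break down without distributivity.

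We do not give a parametrization of the rules that are strategy-proof on $\UU^N$ for a general non-modular lattice. Such rules are described by Lemma 1$(a)$, but they need not be polynomials. Take the lattice formed by the two chains $\bot<u<v<\top$ and $\bot<c<c'<\top$. The rule that selects $u$ if $x_1\in\{\bot,u,c'\}$ and $v$ otherwise satisfies \eqref{sand} and is not even isotone.

\section{Appendix 1: Proofs}

We write $a_i$ for $a_{\{i\}}$. Duality, maximal pairs and the vocabulary of simple games are explained in Appendix 2.

\begin{proof}[Proof of Claim 1]
$(i)$ The two equations defining $B$ give $z\le x\vee y$ and $z\ge x\wedge y$. Hence $H(x,z)\subseteq H(x,y)$. If these sets are equal, then $z=(x\wedge y)\vee(z\wedge y)\le y$, and dually $z\ge y$.

$(ii)$ Sufficiency follows from $(i)$. For necessity, let $V$ be the set of outcomes at least as good as the worse of $x,y$. By unimodality $V$ contains everything between two of its members. Now $x\wedge y$ and $x\vee y$ are between $x$ and $y$, and each $z\in H(x,y)$ is between $x\wedge y$ and $x\vee y$. So $H(x,y)\subseteq V$.

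$(iii)$ This follows from $(i)$.
\end{proof}

\begin{proof}[Proof of Lemma 1]
$(a)$ First, \eqref{sand} is equivalent to
\begin{equation}\label{weak}
g(t)\in H(t,g(s))\qquad\text{for all }s,t.
\end{equation}
Indeed, taking $t=\bot,\top$ in \eqref{weak} gives $l\le g(s)\le h$, and taking $s=\top,\bot$ gives $t\wedge h\le g(t)\le t\vee l$. These four inequalities amount to \eqref{sand}. Conversely, they give $t\wedge g(s)\le t\wedge h\le g(t)\le t\vee l\le t\vee g(s)$.

By Claim 1$(ii)$, \eqref{weak} implies strategy-proofness on $\UU^N$. Suppose instead that $g(t)\notin K=H(t,g(s))$. The preorder with successive indifference classes $\{t\}$, $K\setminus\{t\}$, $X\setminus K$ is unimodal, because its upper contour sets are order intervals. A voter with this preorder gains by voting $s$.

$(b)$ Suppose equality holds in \eqref{sand}. Since $g(s)\ge l$,
\[
g(t)\ge(t\wedge g(t))\vee(g(t)\wedge g(s))\ge(t\wedge h)\vee l=g(t).
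\]
Together with the dual computation this gives $B$-monotonicity. That implies strategy-proofness on $\LL^N$, and hence on $\ST^N$.

Now assume strategy-proofness on $\ST^N$. Then
\begin{equation}\label{strict}
g(t)=g(s)\quad\text{or}\quad g(t)\sqsubset_t g(s)\qquad\text{for all }s,t.
\end{equation}
Otherwise Szpilrajn's theorem would give a linear order as in Claim 1$(iii)$ with $g(s)\succ g(t)$. Condition \eqref{strict} implies \eqref{weak}, hence \eqref{sand}, so $g$ fixes every point of $[l,h]$. Every $w$ between the two bounds in \eqref{sand}, including $g(t)$, satisfies $t\wedge w=t\wedge h$ and $t\vee w=t\vee l$. Thus $H(t,g(w))=H(t,w)=H(t,g(t))$, and \eqref{strict} forces $g(t)=w$. So the two bounds coincide.
\end{proof}

\begin{proof}[Proof of Lemma 2]
Let $g(t)=f(t_C,x_{N\setminus C})$ have ends $l,h$. Move the members of $C$ from $s$ to $t$ one at a time. By \eqref{weak}, an outcome $w$ is followed by one in $H(t,w)$, so all outcomes stay in $H(t,g(s))$. Hence $g$ satisfies \eqref{weak} and \eqref{sand}. Each section takes its values between its ends, so also $l\le f(y_C,x_{N\setminus C})\le h$ for all $y_C$.

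Suppose now that sections satisfy \eqref{sand} with equality. With $x_{N\setminus C}$ fixed, any section of a member of $C$ has the form $l'\vee(t\wedge h')=(l'\vee t)\wedge h'$ with $l\le l'\le h'\le h$. Hence that member's vote $t$ can be replaced by $t\wedge h$ or by $l\vee t$ without changing the outcome. It follows that $g(t)=g(w)$ for both $w=l\vee(t\wedge h)$ and $w=(l\vee t)\wedge h$. In both cases $g(w)=w$ by \eqref{sand}.
\end{proof}

\begin{proof}[Proof of Lemma 3]
Let $a$ be the family of phantoms. It is a phantom system because $l\le h$ for every section. We use Lemmas 1 and 2 throughout.

For (M), let $S\cap T$ vote $\top$ and $N\setminus(S\cup T)$ vote $\bot$. Let $\phi(x,y)$ be the outcome when $S\setminus T$ votes $x$ and $T\setminus S$ votes $y$. For $x\in[a_T,a_{S\cup T}]$ we have $\phi(x,\top)=x$, $\phi(x,\bot)\le a_S$ and $\phi(\top,y)=(a_S\vee y)\wedge a_{S\cup T}$. Therefore
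\[
x\wedge(a_S\vee y)=x\wedge\phi(\top,y)\le\phi(x,y)=\phi(x,\bot)\vee(y\wedge x)\le a_S\vee(x\wedge y).
\]
Condition (M$^*$) follows by duality.

For (D), replacing $T$ by $T\setminus S$ only strengthens the inequality, so assume $S\cap T=\varnothing$. Let $\psi(x,y,z)$ be the outcome when $S$ votes $x$, $T$ votes $y$ and the others vote $z$. For $y\in[a_S,a_{S\cup T}]$,
\begin{equation}\label{ends}
\psi(\top,y,\bot)=y,\qquad\psi(\bot,y,\bot)\le a_T,\qquad\psi(\top,y,\top)\ge a_{N\setminus T}.
\end{equation}
Equality in \eqref{sand} then gives
\begin{equation}\label{two}
\psi(x,y,\bot)\le a_T\vee(x\wedge y),\qquad\psi(\top,y,z)\ge a_{N\setminus T}\wedge(y\vee z).
\end{equation}
By \eqref{sand} again,
\begin{equation}\label{cross}
x\wedge\psi(\top,y,z)\le\psi(x,y,z)\le\psi(x,y,\bot)\vee z.
\end{equation}
Substituting \eqref{two} into \eqref{cross} yields (D).
\end{proof}

Lemma 4 needs two auxiliary claims. In both, $(F,I)$ is a maximal pair with $a_\varnothing\in I$ and $a_N\in F$, and $W$ is the simple game $\{S:a_S\in F\}$.

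\begin{claim}
Let the phantom system $a$ satisfy \textup{(D)}. Then $a_S\in I$ for every losing $S$. If $S$ is a swing of an ordinary voter $k$, then every $c\in X$ satisfies $a_S\vee c\in F$ or $a_{S+k}\wedge c\in I$.
\end{claim}

\begin{proof}
Suppose $a_T\in I$ and $a_{N\setminus T}\in F$. Then $[a_S,a_{S\cup T}]\subseteq F\cup I$ for every $S$. For if some $y$ in this interval were outside $F\cup I$, maximality would give $x\in F$ and $z\in I$ with $x\wedge y\in I$ and $y\vee z\in F$. The left side of (D) would then be in $F$ and the right side in $I$, which is impossible.

Taking $T=\varnothing$ gives the first assertion. For ordinary $k$ we may now take $T=\{k\}$. So $a_S\vee(c\wedge a_{S+k})$ lies in $F$ or in $I$, which gives the second.
\end{proof}

\begin{claim}
Let $a$ be admissible and let $W$ have an ordinary voter. There is an upward closed set $G$ with $F\subseteq G\subseteq X\setminus I$ such that, for every active voter $i$:

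$(i)$ if $w,c\in G$ and $w\ge a_i$, then $w\wedge c\in G$;

$(ii)$ if $w,c\notin G$ and $w\le a_{N-i}$, then $w\vee c\notin G$.
\end{claim}

\begin{proof}
Put $u=\bigwedge_{T\in W}a_T\in F$ and $d=\bigvee_{S\notin W}a_S\in I$. Write $R(r,s)$ if $r\wedge(s\vee y)\le s\vee(r\wedge y)$ for all $y$. Condition (M) with $x=a_T$ gives $R(a_T,a_S)$ for all $S,T$. If $R(r,s)$ and $R(r,s')$, then
\[
r\wedge(s\vee s'\vee y)\le s\vee(r\wedge(s'\vee y))\le s\vee s'\vee(r\wedge y),
\]
so $R(r,s\vee s')$. Similarly, if $R(r,s)$ and $R(r',s)$, then
\[
r\wedge r'\wedge(s\vee y)\le r\wedge(s\vee(r'\wedge y))\le s\vee(r\wedge r'\wedge y),
\]
so $R(r\wedge r',s)$. Hence $R(u,d)$, and the sets
\[
G=\{c:d\vee c\in F\},\qquad G'=\{c:u\wedge c\in I\}
\]
are disjoint. By Claim 3 they cover $X$. The set $G$ is upward closed, $F\subseteq G$ and $I\subseteq G'$. Duality interchanges $G$ and $G'$, so it suffices to prove $(i)$. From $G=X\setminus G'$ and Claim 3 we obtain three facts:

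$(\alpha)$ if $c\in G$ and $T$ is winning, then $a_T\wedge c\in G$;

$(\beta)$ if $a_S\vee c\in G$ and $S$ is losing, then $c\in G$;

$(\gamma)$ if $c\in G$ and $S$ is a swing of an ordinary voter, then $a_S\vee c\in F$.

\emph{Let $i$ be a passer.} Then $w\wedge c\ge a_i\wedge c\in G$ by $(\alpha)$.

\emph{Let $i$ be ordinary}, with swing $S$. By $(\alpha)$ we may replace $w$ by $w\wedge a_{S+i}$, so that $w\in[a_i,a_{S+i}]$. Put $e=(a_S\vee c)\wedge a_{S+i}$. Then $e\in[a_S,a_{S+i}]$, and $e\in F$ by $(\gamma)$. With $T=\{i\}$, conditions (M), (D) and (M) give in turn
\begin{align*}
(e\vee a_i)\wedge(a_S\vee w)&\le a_S\vee\big((e\vee a_i)\wedge w\big),\\
a_{N-i}\wedge w\wedge(e\vee a_i)&\le a_i\vee(w\wedge e),\\
w\wedge e\le w\wedge(a_S\vee c)&\le a_S\vee(w\wedge c).
\end{align*}
The left side of the first line is in $F$ by $(\gamma)$, so $w\wedge(e\vee a_i)\in G$ by $(\beta)$. Since $N-i$ wins and $\{i\}$ loses, the second line with $(\alpha)$ and $(\beta)$ gives $w\wedge e\in G$. The third line and $(\beta)$ give $w\wedge c\in G$.

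\emph{Let $i$ be a vetoer.} By $(\alpha)$ we may assume $w\in[a_i,a_N]$. Take an ordinary voter $k$; necessarily $k\ne i$. The previous case, applied to $k$ and the elements $a_k\vee c$ and $w$, gives $w\wedge(a_k\vee c)\in G$. By (M) with $S=N-i$ and $T=\{i\}$,
\[
w\wedge(a_k\vee c)\le w\wedge(a_{N-i}\vee c)\le a_{N-i}\vee(w\wedge c).
\]
Since $N-i$ loses, $(\beta)$ gives $w\wedge c\in G$.
\end{proof}

\begin{proof}[Proof of Lemma 4]
Fix $x_N$. Let $\lo$ be the value computed with $\mu$ in some order of the voters, and $\hi$ the value computed with $\mu^*$ in a possibly different order. If the orders agree then $\lo\le\hi$, because $\mu\le\mu^*$ and both are isotone. So it suffices to prove $\hi\le\lo$ for all pairs of orders.

\emph{A lower bound for $\lo$.} Label the voters so that $\lo$ uses the order $1,\dots,n$. By induction $m_k(S)$ is isotone in $S$, so
\[
m_k(S)=m_{k-1}(S)\vee\big(x_k\wedge m_{k-1}(S+k)\big).
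\]
In particular $m_k(S)$ is nondecreasing in $k$. Given $T=\{k_1<\dots<k_r\}$ and $z_0\le a_T$, define
\[
z_s=x_{k_s}\wedge(z_{s-1}\vee a_{k_s})\qquad(s=1,\dots,r).
\]
Put $k_0=0$ and $T_s=\{k_{s+1},\dots,k_r\}$. Then $z_s\le m_{k_s}(T_s)$ by induction on $s$: both $z_{s-1}$ and $a_{k_s}$ lie below $m_{k_s-1}(T_{s-1})$, and $T_{s-1}=T_s+k_s$. Hence
\begin{equation}\label{chain}
z_r\le\lo.
\end{equation}
For $T=\{k\}$ this says $x_k\wedge a_k\le\lo$. Dually, $\hi\le x_k\vee a_{N-k}$ for every $k$.

Suppose $\hi\not\le\lo$, and take a maximal pair $(F,I)$ with $\hi\in F$ and $\lo\in I$. Since $a_\varnothing\le\lo$ and $\hi\le a_N$, we have $a_\varnothing\in I$ and $a_N\in F$. Consider the three cases of Appendix 2 for the game $W$.

\emph{Case A: a winning coalition $T$ consists of vetoers.} Take $z_0=\hi\wedge a_T\in F$. For each $s$,
\[
z_{s-1}\le z_0\vee a_{k_1}\vee\dots\vee a_{k_{s-1}}\le a_N\wedge(a_{N-k_s}\vee x_{k_s}).
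\]
So $z_{s-1}\vee a_{k_s}\in[a_{k_s},a_N]$, and (M) for the coalitions $N-k_s$ and $\{k_s\}$ gives
\[
z_{s-1}\le(z_{s-1}\vee a_{k_s})\wedge(a_{N-k_s}\vee x_{k_s})\le a_{N-k_s}\vee z_s.
\]
With \eqref{chain} this yields $z_0\le\lo\vee\bigvee_{k\in T}a_{N-k}$. The right side is in $I$ by Claim 3, a contradiction.

\emph{Case B} is dual to Case A.

\emph{Case C: there is an ordinary voter.} Take $G$ from Claim 4 and put $Q=\{i:x_i\in G\}$. If $Q$ wins, choose a minimal winning $T\subseteq Q$ and take $z_0=a_T\in G$. All members of $T$ are active, so Claim 4$(i)$ gives $z_s\in G$ for every $s$. By \eqref{chain}, $\lo\in G$, contradicting $\lo\in I$. If $Q$ loses, then $N\setminus Q$ wins in the dual game. The dual argument, using Claim 4$(ii)$, gives $\hi\notin G$, contradicting $\hi\in F$.
\end{proof}

\begin{proof}[Proof of Theorem 1]
By Lemma 1, $(i)$, $(ii)$ and $(iii)$ are equivalent and imply strategy-proofness on $\UU^N$.

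$(i)\Rightarrow(iv)$ The system $a$ of phantoms of $f$ is admissible by Lemma 3. By Lemma 1$(b)$ and induction on $k$, $m_k(S)$ is the value of $f$ when voters $1,\dots,k$ vote $x_1,\dots,x_k$, the members of $S$ vote $\top$ and the rest vote $\bot$. Thus $f=\mu_a$.

$(iv)\Rightarrow(i)$ Let $g$ be a section of voter $i$. By Lemma 4 we may process $i$ last, with either median. So $g(t)=l\vee(t\wedge h)=(l'\vee t)\wedge h'$, where $l\le h$ and $l'\le h'$ do not depend on $t$. Taking $t=\bot,\top$ shows that $l=l'$ and $h=h'$ are the ends of $g$. Lemma 1$(b)$ applies.

Uniqueness holds because the $a_S$ are the phantoms of $\mu_a$.
\end{proof}

\begin{proof}[Proof of Corollary 1]
The derivation of \eqref{strict}, and hence of \eqref{weak}, from strategy-proofness on $\ST^N$ does not use bounds. Start at a profile with value $c$ and move the voters one at a time to any votes in $[l,h]$. By \eqref{weak} the outcome stays in $[l,h]$. So $f$ restricts to a voting rule on $[l,h]$ satisfying \eqref{strict}. This rule is $B$-monotonic by the proof of Lemma 1$(b)$, and Theorem 1 applies. Conversely, any profile and any deviation lie in a common interval containing $c$. So $f$ is $B$-monotonic by Theorem 1, and hence strategy-proof.
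\end{proof}

\begin{proof}[Proof of Corollary 2]
In a distributive lattice, $\mu(x_1,x_2,x_3)$ is such a rule. Conversely, such a rule has $a_i=\bot$ and $a_{N-i}=\top$ for all $i$. Given $v\not\le w$, take a maximal pair with $v\in F$ and $w\in I$. Its game has no vetoers or passers, so it has an ordinary voter. By Claim 4, $G$ is closed under meets and its complement under joins. Thus $G$ is a prime filter containing $v$ and not $w$. It follows that $\X$ embeds in a power of the two-element lattice, so it is distributive.
\end{proof}

\begin{proof}[Proof of Theorem 2]
Modularity says that the two bounds in \eqref{sand} agree whenever $l\le h$. In that case the two domains have the same rules by Lemma 1. If modularity fails for $l\le h$ and some $t$, the rule $l\vee(x_1\wedge h)$ satisfies the condition in Lemma 1$(a)$ but not that in Lemma 1$(b)$.

It remains to derive (M) and (M$^*$) from (D) in a modular lattice. Let $x\in[a_\varnothing,a_N]$. Condition (D) with $T=\varnothing$ gives $x\wedge(a_S\vee y)\le(x\wedge a_S)\vee y$ for all $y$. Hence
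\[
x\wedge(a_S\vee y)\le x\wedge((x\wedge a_S)\vee y)=(x\wedge a_S)\vee(x\wedge y).
\]
This implies (M), and (M$^*$) follows by duality.
\end{proof}

\begin{proof}[Proof of Claim 2]
The hypotheses and the notion of a separating element are self-dual. So it suffices to show, for separating $e$, that $v=(x\wedge e)\vee(x\wedge z)$ equals $w=x\wedge(e\vee z)$. Always $v\le w$. In a modular lattice, $w\le x\wedge((x\wedge e)\vee z)=v$. In the other two cases, $v<w$ would give $t$ with $\bot\ne t\le w$ and $t\wedge v=\bot$, namely a relative complement or an atom. Since $t\le x$, we get $t\wedge e\le t\wedge v=\bot$. Thus $t=t\wedge(e\vee z)\le z$. Then $t\le x\wedge z\le v$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem 3]
We first show that $p_a=q_a$ if $a$ consists of neutral elements and satisfies (D). This gives $(iv)\Rightarrow(iii)$. Each term of $p_a$ lies below each term of $q_a$, so $p_a\le q_a$. Suppose they differ at $x_N$, and take a maximal pair with $q_a(x_N)\in F$ and $p_a(x_N)\in I$. Then $a_N\in F$ and $a_\varnothing\in I$, so Claim 3 applies.

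Let $S$ be losing and $c\notin F$. Choose $j\in F$ with $j\wedge c\in I$. Then $j\wedge(a_S\vee c)=(j\wedge a_S)\vee(j\wedge c)\in I$, so $a_S\vee c\notin F$. Dually, if $T$ is winning and $c\notin I$, then $a_T\wedge c\notin I$. Applied to the terms of $q_a$ and $p_a$, these facts give
\[
\bigvee_{i\notin S}x_i\in F\ \text{ for losing }S,\qquad\bigwedge_{i\in T}x_i\in I\ \text{ for winning }T.
\]
The first statement puts the vote of each vetoer in $F$, so in Case A it contradicts the second. Case B is dual. In Case C, Claim 3 and the same two facts give $X=F\cup I$. Then the coalition $\{i:x_i\in F\}$ can be neither winning nor losing. Hence $p_a=q_a$.

$(i)\Rightarrow(iv)$ Let $a$ be the system of phantoms of $f$. The values of $f$ lie in $[a_\varnothing,a_N]$, so $a_\varnothing=\bot$ and $a_N=\top$. Let $\phi(x,z)$ be the outcome when $S$ votes $x$ and the others vote $z$. By Lemma 2, $\phi(x,\bot)=x\wedge a_S$, $\phi(\top,z)=a_S\vee z$ and
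\[
x\wedge\phi(\top,z)\le\phi(x,z)\le\phi(x,\bot)\vee z.
\]
So each $a_S$ is separating, hence neutral.

In the proof of Lemma 3, \eqref{ends} and \eqref{cross} use only the inequalities \eqref{sand}. Those inequalities also give $\psi(x,y,\bot)\le(a_T\vee x)\wedge y$ and $\psi(\top,y,z)\ge y\vee(z\wedge a_{N\setminus T})$. Neutrality turns these into \eqref{two}, so (D) holds.

Finally, pass from $(\top_S,\bot_{N\setminus S})$ to $x_N$ one voter at a time. By \eqref{sand}, a voter outside $S$ cannot lower the outcome, and a voter $i\in S$ takes an outcome $w$ to one above $w\wedge x_i$. Hence $p_a\le f$, and dually $f\le q_a$. Since $p_a=q_a$, we get $f=p_a$.

$(iii)\Rightarrow(ii)$ Let $g$ be a section of voter $i$, with ends $l\le h$. The terms of $p_a$ with $i\notin S$ lie below $l$, and the others lie below $t\wedge h$. So $g(t)\le l\vee(t\wedge h)$. Dually $g(t)\ge(l\vee t)\wedge h$. Hence equality holds in \eqref{sand}.

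$(ii)\Rightarrow(i)$ This is part of Theorem 1.
\end{proof}

\begin{proof}[Proof of Corollary 3]
$(i)$ The sections of an oligarchy are constant or of the form $t\wedge h$ or $l\vee t$, so oligarchies are strategy-proof by Lemma 1. Conversely, Theorem 3 applies, and all phantoms are $\bot$ or $\top$. Let $W=\{S:a_S=\top\}$. If $k$ were ordinary with swing $S$, then (D) with $T=\{k\}$ would make every element separating. So Case A or B holds. In Case A, $W$ consists of the supersets of some $T\ne\varnothing$, and $f=p_a=\bigwedge_{i\in T}x_i$. Case B gives a join.

For the two examples, let $e\ne\bot,\top$. It suffices to find distinct atoms $x,z$ with $x\not\le e$ and $x\le e\vee z$. For a partition $e$, take distinct $u,v$ in one block and $w$ in another, and let $x$ merge $u,w$ and $z$ merge $v,w$. For a subspace $e$, take $0\ne u\in e$ and $w\notin e$, and let $x,z$ be the lines spanned by $w$ and $u+w$.

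$(ii)$ The lattice is modular, so the two domains agree. Let $f$ be strategy-proof and nonconstant, and put $l=a_\varnothing$, $h=a_N$. The proof of Lemma 2 with $C=N$ shows that $f(x_N)=f(\hat x_N)$ and that $f$ restricts to a sovereign $B$-monotonic rule on $[l,h]$. This interval is the subspace lattice of $h/l$. If $\dim h/l\ge2$, apply $(i)$. If $\dim h/l=1$, then \eqref{sand} just says that the restriction is isotone. Conversely, each section of a listed rule is $l'\vee(\hat t\wedge h')$ with $l\le l'\le h'\le h$. By modularity this equals $l'\vee(t\wedge h')$, and Lemma 1 applies.
\end{proof}

\section{Appendix 2: Maximal pairs, simple games and duality}

\textbf{Maximal pairs.} A filter is a nonempty upward closed set that is closed under meets, and an ideal is defined dually. A \emph{maximal pair} $(F,I)$ consists of a filter and an ideal that are disjoint, neither of which can be enlarged without meeting the other (Urquhart (1978)). If $v\not\le w$, Zorn's lemma gives a maximal pair with $v\in F$ and $w\in I$. If $y\notin F$, the filter generated by $F$ and $y$ meets $I$, so $x\wedge y\in I$ for some $x\in F$. Dually, if $y\notin I$, then $y\vee z\in F$ for some $z\in I$.\medskip

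\textbf{Simple games.} A \emph{simple game} is an upward closed family $W$ of \emph{winning} coalitions with $N\in W$ and $\varnothing\notin W$. The other coalitions are \emph{losing}. A \emph{swing} of $i$ is a losing $S$ such that $S+i$ wins. Voter $i$ is \emph{active} if she has a swing, a \emph{vetoer} if $N-i$ loses, and a \emph{passer} if $\{i\}$ wins. She is \emph{ordinary} if she is active but neither a vetoer nor a passer. Members of minimal winning coalitions are active. The \emph{dual game} $\{S:N\setminus S\notin W\}$ has the same active voters, with vetoers and passers interchanged. At least one of the following holds:

(A) some winning coalition consists of vetoers;

(B) the dual game satisfies (A);

(C) there is an ordinary voter.

\noindent Indeed, suppose (C) fails. If all active voters are vetoers, (A) holds. Otherwise some active non-vetoer $i$ is a passer. Then no $k\ne i$ is a vetoer either, since $\{i\}\subseteq N-k$. So all active voters are passers, and (B) holds.\medskip

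\textbf{Duality.} Reverse the order of $\X$ and replace $a_S$ by $a_{N\setminus S}$. This preserves $B$ and interchanges $\mu$ with $\mu^*$, $p_a$ with $q_a$, and $F$ with $I$. It turns (M) into (M$^*$) for the complementary coalitions, and conversely. It turns (D) for $S,T$ into a case of (D) for $N\setminus(S\cup T),T$, with $x$ and $z$ interchanged. So both (D) and admissibility are self-dual. By Claim 3, the game of a maximal pair is replaced by its dual game.

\end{document}
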